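# A One-Square Proof of the Efficiency Ordering of Composite Likelihood Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative, discriminative, and pseudolikelihood estimators differ in how finely they partition the outcome space before conditioning. The main theorem of Liang and Jordan (2008) states that, in a well-specified exponential family, coarser partitions give no larger asymptotic variance, provided that one of the two estimators being compared has a single component. Their proof has two cases, handled by different arguments. We prove the full theorem by computing one covariance and expanding one square. The same calculation gives the exact gap between the variances and the condition for equality.

## 1. Introduction

A probabilistic model can be fitted by joint likelihood, by conditional likelihood, or by a cheaper criterion such as pseudolikelihood (Besag, 1975). Each is a composite likelihood (Lindsay, 1988), and choosing among them requires knowing what conditioning costs in accuracy.

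Liang and Jordan (2008) answered this question with their Theorem 3, on which their efficiency comparisons rest. We refer throughout to the strengthened version of their paper from October 2010. The theorem compares a coarse estimator with a fine one. When the fine estimator has one component, their proof orders the sensitivity matrices by a variance decomposition, inverts that ordering, and compares correction terms. When the coarse estimator has one component, it computes a cross-covariance, applies a matrix Cauchy–Schwarz inequality, and inverts again.

We know of no later proof of the full statement. The classical optimality of the joint likelihood (Godambe, 1960; Lindsay, 1988) covers the case in which the coarse estimator conditions on nothing. Li et al. (2024) show that larger masks improve efficiency when one mask is sampled per data point, but that estimator has a different variance from the one that averages over all components.

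Our proof uses a sampled component as a device. We average the fine score over its components, leave the coarse score *unaveraged*, normalize both, and square the difference. This removes the case split, the comparison of sensitivities, the matrix Cauchy–Schwarz inequality, and both inversions of the matrix order. No lemma of the original paper is assumed.

## 2. Composite Likelihood in Exponential Families

Consider a regular exponential family
$$p_\theta(z)=\exp\{\phi(z)^\top\theta-A(\theta)\},\qquad z\in\mathcal Z,\quad \phi(z)\in\mathbb R^d .$$
A *component* $r$ is a measurable partition of $\mathcal Z$, and $r(z)$ is the cell containing $z$. We write $p_\theta(\cdot\mid s)$ for the model conditioned on a cell $s$, read as a regular conditional distribution when cells have measure zero.

An estimator is specified by a random component $R$, independent of the data. Given i.i.d. observations from $p^*$, the estimate $\hat\theta$ maximizes the sample average of
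$$m_\theta(z)=\mathbb E_R\log p_\theta(z\mid R(z)).$$
Let $\theta^\circ$ maximize the population average. The model is *well-specified* if $p^*=p_{\theta^*}$, in which case a consistent estimator has $\theta^\circ=\theta^*$.

For input-output pairs $z=(x,y)$, there are three standard choices:

- **Generative:** one component, whose only cell is $\mathcal Z$.
- **Fully discriminative:** one component, whose cells fix $x$.
- **Pseudolikelihood:** one equally weighted component for each output coordinate $i$, whose cells fix $x$ and all $y_j$ with $j\ne i$.

## 3. Asymptotic Analysis

Section 3.1 writes the asymptotic variance as a second moment. Section 3.2 proves the theorem, and Section 3.3 applies it. Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $v^\otimes$ | $vv^\top$ |
| $Z$, $\phi$ | a draw from $p^*$, and its features $\phi(Z)$ |
| $S=R(Z)$ | the cell containing $Z$ in a random component |
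| $\mu(s)$, $V(s)$ | mean and covariance of the features under $p_{\theta^\circ}(\cdot\mid s)$ |
| $u=\phi-\mu(S)$ | unaveraged score |
| $U=\mathbb E(u\mid Z)$ | averaged score, the gradient of $m_\theta(Z)$ at $\theta^\circ$ |
| $\Gamma=\mathbb E\,V(S)$ | sensitivity |
| $\psi=\Gamma^{-1}U$ | influence function |

*Table 1.* Notation. Subscripts distinguish estimators.

### 3.1. Variance of the Parameters

Liang and Jordan give the asymptotic variance in their equation (15) as
$$\Sigma=\Gamma^{-1}+\Gamma^{-1}(C_{\rm m}-C_{\rm c})\Gamma^{-1},\tag{1}$$
where
$$C_{\rm c}=\mathbb E\operatorname{var}(\mu(S)\mid Z),\qquad
C_{\rm m}=\mathbb E[\operatorname{var}(\phi\mid S)-V(S)]+\mathbb E\big[(\mathbb E(\phi\mid S)-\mu(S))^\otimes\big].$$
This formula presupposes finite second moments and an invertible $\Gamma$, and we assume the same. The following lemma recovers the usual sandwich form from (1). It also replaces the algebra in the proof of their Theorem 1, including the misspecified case.

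**Lemma 1.** *We have $\Sigma=\mathbb E[\psi^\otimes]$. If $p^*=p_{\theta^\circ}$, then also $\Gamma=\mathbb E[u^\otimes]$.*

*Proof.* A second moment is a variance plus a squared mean. Apply this to $u$ conditionally on $S$, and then conditionally on $Z$:
$$\Gamma+C_{\rm m}=\mathbb E[u^\otimes]=C_{\rm c}+\mathbb E[U^\otimes].$$
Hence (1) equals $\Gamma^{-1}\mathbb E[U^\otimes]\Gamma^{-1}$. If $p^*=p_{\theta^\circ}$, then $Z$ has law $p_{\theta^\circ}(\cdot\mid S)$ given $(R,S)$, so $\mathbb E(u^\otimes\mid R,S)=V(S)$. ∎

### 3.2. Comparing Variances

**Theorem 1** (Liang and Jordan, Theorem 3). *Suppose the model is well-specified. Let $\hat\theta_1,\hat\theta_2$ be consistent estimators with random components $R_1,R_2$ and asymptotic variances $\Sigma_1,\Sigma_2$ given by (1). If $R_1(z)\supseteq R_2(z)$ for every $z$, and at least one of $R_1,R_2$ is constant, then $\Sigma_1\preceq\Sigma_2$.*

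*Proof.* We claim that
$$\mathbb E[U_2u_1^\top]=\mathbb E[u_2u_1^\top]=\mathbb E[u_2u_2^\top]=\Gamma_2.\tag{2}$$

For the first equality, $Z,R_1,R_2$ are mutually independent, since one of the components is constant. Thus $\mathbb E(u_2\mid Z,R_1)=U_2$, while $u_1$ is a function of $(Z,R_1)$.

For the second, condition on $(R_1,R_2,S_2)$. Then $Z$ has law $p_{\theta^*}(\cdot\mid S_2)$, so $u_2$ has mean zero. The difference $u_1-u_2=\mu(S_2)-\mu(S_1)$ is fixed, because $S_1$ is the cell of $R_1$ containing $S_2$. The third equality is Lemma 1.

Now put $\xi=\Gamma_1^{-1}u_1$. By (2) and Lemma 1, both $\mathbb E[\psi_2\xi^\top]$ and $\mathbb E[\xi^\otimes]$ equal the symmetric matrix $\Gamma_1^{-1}$. Therefore
$$0\;\preceq\;\mathbb E[(\psi_2-\xi)^\otimes]\;=\;\Sigma_2-\mathbb E[\xi^\otimes]\;\preceq\;\Sigma_2-\Sigma_1.\tag{3}$$
The last step holds because $\psi_1=\mathbb E(\xi\mid Z)$, and averaging cannot increase a second moment. ∎

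In words, $\xi$ is the linear regression of $\psi_2$ on $u_1$, and $\psi_1$ is the average of $\xi$ over components. The coarse influence function comes from the fine one by two orthogonal projections, neither of which can add variance.

The slack in the last step of (3) is $\mathbb E\operatorname{var}(\xi\mid Z)$, so we have also computed the gap.

**Corollary 1** (Exact loss of efficiency). *Under the hypotheses of Theorem 1,*
$$\Sigma_2-\Sigma_1=\mathbb E[(\psi_2-\xi)^\otimes]+\mathbb E[(\xi-\psi_1)^\otimes].\tag{4}$$
*In particular, $\Sigma_1=\Sigma_2$ if and only if $\psi_1=\psi_2$ almost surely.*

*Proof.* Substitute $\mathbb E[\xi^\otimes]=\Sigma_1+\mathbb E[(\xi-\psi_1)^\otimes]$ into the equality in (3). If the gap is zero, both positive semidefinite terms in (4) vanish, so $\psi_2=\xi=\psi_1$ almost surely. The converse follows from Lemma 1. ∎

**Example.** Take $\mathcal Z=\{1,2,3,4\}$ with counting measure, feature values $\phi=(1,-1,1,-1)$, and $\theta^*=0$. Consider the components
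$$a=\{\{1,2\},\{3\},\{4\}\},\qquad b=\{\{1\},\{2\},\{3,4\}\},\qquad c=\{\{1,2\},\{3,4\}\}.$$
Their scores are $(1,-1,0,0)$, $(0,0,1,-1)$, and $\phi$, respectively.

Let $R_1$ be uniform on $\{a,c\}$. Then $\Gamma_1=\frac34$ and $U_1=(1,-1,\frac12,-\frac12)$, so $\Sigma_1=\frac{10}9$. The constant choice $R_2=a$ has $\Sigma_2=2$. The two terms in (4) are $\frac23$ and $\frac29$, so both projections can reduce the variance strictly.

**Counterexample.** Nesting alone does not suffice. In the same model, let $(R_1,R_2)$ equal $(a,a)$ or $(c,b)$, each with probability $\frac12$. Then $R_1(z)\supseteq R_2(z)$ always holds. Both estimators are consistent, since each sets $\tanh\hat\theta$ equal to a weighted sample mean of $\phi$, with positive weights that are constant on the cells of $c$. However, $\Gamma_2=\frac12$ and $U_2=\phi/2$, so
$$\Sigma_2=1<\tfrac{10}{9}=\Sigma_1 .$$
The step that fails is the first equality in (2). Liang and Jordan also warn that nesting is insufficient. We give a new example because the values printed for theirs, $\Sigma_1\approx2.36$ and $\Sigma_2\approx3.15$, do not reverse the ordering.

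### 3.3. Comparing the Three Estimators

**Corollary 2** (Liang and Jordan). *If the model is well-specified and the generative, fully discriminative, and pseudolikelihood estimators are consistent, then their asymptotic variances satisfy $\Sigma_{\rm g}\preceq\Sigma_{\rm d}\preceq\Sigma_{\rm p}$.*

*Proof.* We have $R_{\rm g}(z)\supseteq R_{\rm d}(z)\supseteq R_{\rm p}(z)$, and $R_{\rm d}$ is constant. Apply Theorem 1 twice. ∎

## 4. Discussion and Extensions

The ingredients of the proof have earlier sources. For constant $R_1$, identity (2) is equation (30) of Liang and Jordan, and that half of their proof is the closest precursor of ours. Deriving efficiency from a covariance with a score goes back, for estimating functions, to Godambe (1960). Writing a difference of variances as the variance of a difference is familiar from Hausman (1978), and the averaging step is the Rao–Blackwell argument (Blackwell, 1947). Xu et al. (2016) give a criterion like that of Corollary 1 for comparison with the full likelihood, along with examples in which larger marginal components reduce efficiency.

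Sampling components was studied by Dillon and Lebanon (2010). Our $\xi$ is the influence function of the estimator that samples one component per observation, and $\Gamma=\mathbb E[u^\otimes]$ is the corresponding information equality of Li et al. (2024). Our contribution is to compare $\psi_2$ directly with $\xi$. The averaged score $U_1$ satisfies the information equality only when $C_{\rm c}$ vanishes, and the original Cauchy–Schwarz argument takes $R_1$ constant to secure this. The unaveraged score satisfies it for every $R_1$, so a single argument covers both cases.

The exponential form is not essential. Consider any positive, twice continuously differentiable model on a finite space, and let $g=\nabla_\theta\log p_\theta(Z)$ at $\theta^*$. The score of a component $r$ is $g-\mathbb E(g\mid r(Z))$. Differentiating $\sum_{z\in s}p_\theta(z\mid s)=1$ twice shows that the expected negative Hessian of the criterion is $\mathbb E[u^\otimes]$. The proofs of Theorem 1 and Corollary 1 therefore apply to the sandwich variances of such a model, with $g$ in place of $\phi$.

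## 5. Conclusion

The efficiency ordering of nested composite likelihoods follows from the covariance identity (2) and the square (3). Leaving the coarse score unaveraged lets one calculation prove the whole theorem, and that calculation also measures how much efficiency finer conditioning loses.
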